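# Recovering phylogenetic networks with ghost lineages, and their parameters, from data generated by a general Markov process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phylogenetic network can be inferred consistently only if the distribution of the data determines it. We study this question for the general Markov model with at least four states and for *peelable* networks, which are built by adding one ordinary or hybrid leaf at a time. These networks can have any level, and they can contain triangles and unsampled (ghost) clades. They include all tree-child networks with an outgroup, and all galled networks in which each blob has two non-hybrid cut-edges. We show that, for almost all parameters, a peelable network is the unique network with fewest reticulations that produces its site-pattern distribution, among all binary networks. The distribution also determines the joint distribution of the states at all leaves and tree vertices, up to renaming hidden states. Consequently, penalized maximum likelihood over all binary networks is consistent. The theorem fails with fewer than four states.

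**Keywords:** phylogenetic networks · identifiability · general Markov model · ghost lineages · galled networks

## 1 Introduction

Hybridization and gene transfer make the history of many groups of species a network rather than a tree. In a network-based Markov model, each site of an alignment follows one of the trees displayed by the network and evolves along it by a Markov process. The data estimate the resulting distribution of site patterns, so we need to know what this distribution determines.

For trees, Chang (1996) gave a full answer under the general Markov model, which places no constraints on the transition matrices. Under mild conditions, the distribution determines both the unrooted tree and the numerical parameters, and maximum likelihood recovers them.

For networks, most results concern the Jukes–Cantor (JC) and Kimura (K2P, K3P) models. Gross and Long (2018) and Hollering and Sullivant (2021) treated networks with one cycle. Gross et al. (2021) proved generic identifiability of triangle-free level-1 networks with a fixed number of reticulations. They asked for extensions to higher levels and to the general Markov model. Englander et al. (2025) reached triangle-free, strongly tree-child level-2 networks under JC. Brits et al. (2026) removed the genericity assumption for level-1 networks, up to the orientation of triangles. Under JC that orientation is not identifiable (Currie et al. 2026). For gene tree data, Allman et al. (2025) identified a class of galled tree-child networks of arbitrary level.

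The study of the general Markov model on networks began with the rank conditions of Casanellas and Fernández-Sánchez (2020). The closest result to ours is the following.

**Theorem 1** (Casanellas et al. 2026). *Under the JC, K2P, K3P, strand symmetric and four-state general Markov models, binary level-1 networks are weakly generically identifiable, up to the placement of reticulations in triangles.*

Here "weakly" means that, of any two networks, at least one generically produces distributions that the other cannot. The general Markov case rests on probabilistic computations. The same authors show that, after a reparametrization, the numerical parameters of a level-1 network are generically locally identifiable under that model.

These results leave three gaps. The level must be small. Unsampled clades that contribute to several hybrids are excluded, since they violate the tree-child condition. Finally, the true network is compared only with networks in its own class, although an investigator rarely knows the class in advance. We address all three for peelable networks (Definition 1).

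**Theorem 2.** *Let $N$ be a peelable semi-directed network with $r$ reticulations, and consider the general Markov model with $\kappa\ge4$ states. For almost every choice of numerical parameters, the site-pattern distribution $p$ has the following properties.*

1. *Every rooted binary network with at most $r$ reticulations whose model contains $p$ has semi-directed network $N$.*
2. *All parameters on $N$ that produce $p$ give the same joint distribution of states at the leaves and tree vertices, up to a permutation of the states at each tree vertex.*

Suppose, for example, that several sampled hybrids each have one parent in an extinct clade and the other in a sampled lineage. Then $p$ almost surely determines the branching order within the extinct clade and the transition matrices between its branch points. It also determines which vertex of each triangle is the hybrid. The bound on the number of reticulations is necessary, since any network that displays $N$ can also produce $p$.

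Our proof adds one leaf at a time. As in Chang (1996) and Allman and Rhodes (2003), an ordinary leaf gives rise to a commuting family of matrices. A hybrid leaf gives rise to two such families, and the main algebraic task is to separate them. No computer calculation is needed.

Section 2 introduces the networks and models. Section 3 proves the results on commuting families, and Section 4 uses them to recover the numerical parameters. Section 5 describes how a leaf can attach to an arbitrary competing network. We prove Theorem 2 in Section 6.

## 2 Preliminaries

### 2.1 Graph theory terminology

A *rooted network* on a set of $n\ge2$ taxa is an acyclic directed graph with one root, of out-degree two, whose leaves have in-degree one and are labelled bijectively by the taxa. Every other vertex is a *tree vertex* (in-degree one, out-degree two) or a *reticulation* (in-degree two, out-degree one). Parallel edges are allowed. Edges entering a reticulation are *reticulation edges*, and $r(H)$ is the number of reticulations of $H$.

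The *semi-directed network* of $H$ is obtained by undirecting all other edges and suppressing the root. We keep the root if both of its edges are reticulation edges. We call $H$ a *rooting* of its semi-directed network.

A *loose network* may also have vertices of in- and out-degree one, and a root of out-degree one. A *subnetwork* is a union of directed paths from the root to leaves. We write $H-x$ for the union of all such paths that end at leaves other than $x$.

**Definition 1.** A semi-directed network is *peelable* if it can be built from a single edge joining two leaves by the following operations.

- **(T)** Subdivide an edge $e$ by a vertex $u$, and join $u$ to a new leaf $x$.
- **(R)** Subdivide edges $e$ and $f$, possibly equal, by distinct vertices $u$ and $v$. Add a reticulation $h$ with parents $u$ and $v$, and join $h$ to a new leaf $x$.

Any edge may be subdivided. When a reticulation edge is subdivided, only its last part remains directed.

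A peelable network has no parallel edges and no adjacent reticulations. We usually root it at a leaf $o$ of the initial edge, directing the undirected edges away from $o$ and away from the reticulations.

The *components* of a semi-directed network are the trees that remain when the reticulation edges are deleted. Deleting one edge of a component leaves two subtrees. Such a subtree is a *ghost clade* if it contains no leaf and no reticulation. A network is *galled* if the two parents of each reticulation lie in the same component. A *blob* is a maximal connected subgraph that has at least one edge and no cut-edge.

**Proposition 1.** *A semi-directed network is peelable in each of the following cases.*

1. *Every component contains a leaf, and no reticulation has both parents in one ghost clade.*
2. *The network is galled, and every blob meets at least two cut-edges at vertices that are not reticulations.*

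Case 1 includes the *strongly tree-child* networks, in which no vertex is the tail of two reticulation edges and no reticulation is the tail of one. These have no ghost clades. In particular, it includes all level-1 networks without parallel edges, and all tree-child networks in which a child of the root is a leaf.

*Proof.* We first check that every component contains a leaf and that the root component contains two. In case 1, if the root component had only one leaf, the rest of it would be a ghost clade containing both parents of a topmost reticulation. In case 2, the edge leaving a reticulation is a cut-edge, so the non-reticulation vertices of a blob lie in one component. By hypothesis, every cut-edge can therefore be continued away from the root to a leaf along undirected edges. Both claims follow.

Root the network at a leaf $o$ of the root component. For a leaf set $S\ni o$, let $N_S$ be the union of all directed paths from $o$ to $S$. We begin with $o$ and another leaf of its component. We then enlarge $S$ so that $N_S$, with degree-two vertices suppressed, stays peelable.

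Each edge leaving $N_S$ begins a *branch*, obtained by following edges downward as far as leaves or reticulations. If a branch contains a leaf, add that leaf by (T). If a reticulation is entered by two different branches, add a leaf of its component by (R).

Suppose that leaves remain but neither step is possible. A topmost reticulation outside $N_S$ then has both parents in one leafless branch, which contradicts case 1. In case 2, every reticulation entered by a branch is entered twice by that branch. The first edge of the branch is then a cut-edge that cannot be continued to a leaf, again a contradiction. ∎

### 2.2 Network-based Markov models

Fix $\kappa\ge4$ states $0,\dots,\kappa-1$. The *parameters* of a rooted or loose network are a root distribution, a stochastic $\kappa\times\kappa$ matrix $M_e$ for each edge, and a number $\delta_h\in[0,1]$ for each reticulation.

Each edge $e=uw$ independently delivers a state drawn from row $X_u$ of $M_e$. If $w$ has one incoming edge, then $X_w$ is the delivered state. A reticulation $h$ takes one of its two delivered states, with probabilities $\delta_h$ and $1-\delta_h$. The distribution at the leaves is the usual mixture over displayed trees. The set of these *site-pattern distributions* is the model $\mathcal M_H$, and its Zariski closure is $\mathcal V_H$.

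Let $U(H)$ be the set of leaves and tree vertices. The joint distribution of their states is the *ancestral distribution*. By Bayes' rule, all rootings of a semi-directed network produce the same ancestral distributions, and so does rooting at the leaf $o$. Moving the root only transposes some edge matrices and multiplies them by diagonal matrices.

Each edge leaving the root or a tree vertex $y$ continues, through reticulations only, to a unique $w\in U(H)$. We call $w$ a *successor* of $y$, and $y$ a *predecessor* of $w$. The conditional distribution $K_w$ of $X_w$ given its predecessors is the *kernel* at $w$. It is additive in the predecessors. With two predecessors it has the form
$$K_w(i,j;k)=A_{ik}+B_{jk},$$
where $A$ and $B$ have constant row sums that add to one.

This description as a graphical model is due to Sullivant (2025); Casanellas et al. (2026) use a related reparametrization. The three matrices and the number $\delta_h$ at a reticulation affect the data only through the kernel. Thus the kernels are the most that one can recover.

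### 2.3 Dimension and generic parameters

Parameters are *generic* if they are positive and algebraically independent over $\mathbb Q$, apart from the conditions that probabilities sum to one. Almost all parameters are generic. A matrix whose entries are rational functions over $\mathbb Q$ has its largest rank at generic parameters. We may therefore bound that rank from below by using any complex parameter values.

Put
$$d(n,r)=(\kappa-1)(2n+r-2)+(\kappa-1)^2(2n+2r-3).$$

**Lemma 1.** *Every rooted network $H$ satisfies $\dim\mathcal V_H\le d(n,r(H))$. If $p\in\mathcal M_H$ and $\mathbb Q(p)$ has transcendence degree $\dim\mathcal V_H$, then $p$ is produced by generic parameters.*

*Proof.* Let $r=r(H)$. There are $2n+r-2$ kernels, each with a constant term of dimension $\kappa-1$. Each of the $2n+2r-2$ edges leaving the root or a tree vertex contributes a centred term of dimension $(\kappa-1)^2$. Centre the two root terms with respect to the root distribution. They and the root distribution then affect $p$ only through the covariance of the two terms, which has dimension $(\kappa-1)^2$. This gives the bound.

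Let $\Theta$ be the parameter space, and let $\Theta^\circ$ be the dense set of positive parameters where the Jacobian has rank $\dim\mathcal V_H$. The image of $\Theta^\circ$ is dense in $\mathcal M_H$. Its complement in $\mathcal M_H$ is therefore a semialgebraic set over $\mathbb Q$ of smaller dimension, and cannot contain $p$. So the fibre over $p$ contains a manifold of positive parameters of dimension $\dim\Theta-\dim\mathcal V_H$. Some point of this manifold has that transcendence degree over $\mathbb Q(p)$, and such a point is generic. ∎

The second statement holds, with the same proof, for a peelable network rooted at $o$. Its kernels vary freely in an open set and can be read from the ancestral distribution. Hence its ancestral distributions form a set of dimension exactly $d(n,r)$.

## 3 Commuting families of matrices

Write $\mathbf 1$ for the all-ones vector, $\mathbf e_k$ for the standard basis vectors, and $E_{ij}$ for the matrix units. A *family* is a linear map $s\mapsto C_s$ from $\mathbb C^\kappa$ to $\kappa\times\kappa$ matrices such that $C_{\mathbf 1}$ is scalar. We write $C\equiv C'$ if every $C_s-C'_s$ is scalar. The expression
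$$\langle C,Z\rangle(s,t)=[C_s,Z_t]-[C_t,Z_s]$$
is symmetric and bilinear in $C$ and $Z$. A family is *commuting* if its matrices commute, that is, if $\langle C,C\rangle=0$.

Let $\mathcal C$ be the Zariski closure of the set of families $G\operatorname{diag}(As)G^{-1}$. It is irreducible, and it contains every family whose matrices are polynomials in one matrix. *General* will mean outside a proper subvariety.

After conjugation and a linear change of $s$, a general $C\in\mathcal C$ is $C_s=\operatorname{diag}(s)$. For this family, comparing entries shows that $\langle C,Z\rangle=0$ implies
$$Z_{\mathbf e_k}=[W,E_{kk}]+\operatorname{diag}(z_0^k,\dots,z_{\kappa-1}^k)\tag{1}$$
for one matrix $W$ with zero diagonal. In particular, $Z_{\mathbf e_k}$ has a zero in position $(i,j)$ whenever $i,j,k$ are distinct.

Two commutative algebras of dimension $\kappa$ will occur. The first is the algebra $\mathfrak d$ of diagonal matrices. The second is
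$$\mathfrak n=\{cI+\mathbf 1\xi^{T}:\ c\in\mathbb C,\ \xi^T\mathbf 1=0\}.$$

**Lemma 2.** *Let $\mathfrak a$ be conjugate to $\mathfrak d$ or $\mathfrak n$, and let $C\in\mathcal C$ be general. If $C'$ is commuting and $C'_s-C_s\in\mathfrak a$ for all $s$, then $C'\equiv C$.*

*Proof.* The family $Z=C'-C$ is commuting, so $\langle C,Z\rangle=0$. In an eigenbasis of $C$, the algebra $\mathfrak a$ becomes a general conjugate of $\mathfrak d$ or $\mathfrak n$. It suffices to find one conjugate of each in which the zeros forced by (1) make a matrix scalar. For $\mathfrak d$, take the circulant matrices. For $\mathfrak n$, take $\mathfrak n$ itself: the zeros give $\xi_j=0$ for $j\ne k$, and hence $\xi=0$. ∎

**Lemma 3.** *Let $C,D\in\mathcal C$ be general. If $C',D'$ are commuting families and $C'+D'\equiv C+D$, then $(C',D')\equiv(C,D)$ or $(C',D')\equiv(D,C)$.*

*Proof.* Both $C-D$ and $C'-D'$ solve the linear equation
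$$\langle C+D,Z\rangle=0.\tag{2}$$
We claim that its solution space, modulo scalar families, has dimension one. Granting this, $2C'\equiv(1+c)C+(1-c)D$ for some $c$. Since $C'$ is commuting, $(1-c^2)\langle C,D\rangle=0$. A general $D$ does not have the form (1), so $c=\pm1$, as required.

It suffices to prove the claim for one pair. Take $C_s=\operatorname{diag}(s)$ and replace $D$ by $\epsilon D$. If the dimension were always at least two, there would be solutions, polynomial in $\epsilon$, with two independent values at $\epsilon=0$. Such a value $Z$ has the form (1).

Write $D_{ij}^k$ for the $(i,j)$ entry of $D_{\mathbf e_k}$. Let $k\ne l$ and $i,j\notin\{k,l\}$. The coefficient of $\epsilon$ in entry $(i,j)$ of (2), evaluated at $(\mathbf e_k,\mathbf e_l)$, gives
$$D_{ij}^k(z_j^l-z_i^l)-D_{il}^kW_{lj}-W_{il}D_{lj}^k
=D_{ij}^l(z_j^k-z_i^k)-D_{ik}^lW_{kj}-W_{ik}D_{kj}^l.\tag{3}$$
We show that, for general $D$, these equations force $W=0$ and $z_i^k=z_j^k$ for $i,j\ne k$. Since $Z_{\mathbf 1}$ is scalar, $Z$ is then a multiple of $C$ modulo scalars, which proves the claim.

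Each equation involves at most four states. As $\mathcal C$ is irreducible, we may treat each set of four states with its own choice of $D$. For the states $0,1,2,3$, take $D_{\mathbf e_k}=\lambda_kM+\mu_kM^{-1}$, extended by zero to the other states, where
$$\lambda=(1,0,1,-2),\qquad \mu=(0,1,0,-1),$$
$$M=\begin{pmatrix}0&1&0&0\\0&1&1&1\\0&0&0&1\\1&0&0&0\end{pmatrix},\qquad
M^{-1}=\begin{pmatrix}0&0&0&1\\1&0&0&0\\-1&1&-1&0\\0&0&1&0\end{pmatrix}.$$

The equations with $i=j$ say that $D_{ik}^lW_{ki}+W_{ik}D_{ki}^l$ is symmetric in $i,k,l$. With $\sigma=-W_{02}$ and $\tau=W_{31}$, they give
$$W_{10}=W_{21}=\sigma,\quad W_{32}=W_{03}=-\sigma,\quad W_{23}=W_{30}=\tau,\quad W_{01}=W_{12}=-2\sigma-\tau.$$
The equations with $(i,j)=(3,1)$ and $(0,2)$ now read $2\sigma=0$ and $10\sigma+4\tau=0$. So only $\alpha=W_{13}$ and $\beta=W_{20}$ can be nonzero.

Put $y_i^k=z_{i+1}^k-z_i^k$, with indices modulo four. The eight equations with $j=i\pm1$ give
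$$(y_0^2,y_0^3)=(-\alpha-2\beta,\ 2\alpha+4\beta),\qquad (y_1^3,y_1^0)=(4\beta,-2\beta),$$
$$(y_2^0,y_2^1)=(0,-\beta),\qquad (y_3^1,y_3^2)=(-\beta,\alpha).$$
The equation for $(1,3)$ is $-(y_3^2+y_0^2)=y_1^0+y_2^0$, so $\beta=0$. The equation for $(2,0)$ is $y_0^3+y_1^3=y_2^1+y_3^1$, so $\alpha=0$. Thus $W$ and all the displayed differences vanish. ∎

The next invariant will rule out competing networks. For a family $F$, define the alternating form
$$\omega(F)(s,t,t')=\operatorname{tr}\big(F_s[F_t,F_{t'}]\big).$$

Consider a triangle with top vertex $a$, a second tree vertex $z$, and a reticulation with child $w$. Let $M$ be the matrix on $az$, and let $A_{ik}+B_{jk}$ be the kernel at $w$. The transition matrix from $a$ to $w$, weighted by a function $s$ of $X_z$, is
$$S_s=\operatorname{diag}(Ms)A+M\operatorname{diag}(s)B.$$
We call $S_sS_{\mathbf 1}^{-1}$ a *side family*.

**Lemma 4.** *The form $\omega$ vanishes on every sum of two commuting families. It is nonzero on a general sum of three members of $\mathcal C$, and on a general side family.*

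*Proof.* The trace $\operatorname{tr}(Y_1[Y_2,Y_3])$ vanishes if two of its arguments commute. This proves the first statement. For the second, take $F_s=\sum_{i=1}^3(s_i-s_0)Y_i$ with this trace nonzero.

For the third, let $M$ be the identity except that rows $0$ and $2$ are $(\mathbf e_0+\mathbf e_1)^T/2$ and $(\mathbf e_2+\mathbf e_3)^T/2$. Let $B=4(E_{12}-E_{10}+E_{30}-E_{32})$ and $A=I-MB$. Then $S_{\mathbf 1}=I$ and
$$S_s=\operatorname{diag}(Ms)+(s_1-s_0)(E_{02}-E_{00})+(s_3-s_2)(E_{20}-E_{22}).$$
Hence $\omega(S)(\mathbf e_0+\mathbf e_1,\mathbf e_1,\mathbf e_3)=1$. ∎

## 4 Identifiability of the numerical parameters

Throughout this section, networks are peelable and rooted at $o$.

### 4.1 Inserting a matrix on an edge

Write the site-pattern distribution as a sum over the states at the internal vertices and the states delivered by all edges. This sum is linear in each $M_e$. For a matrix $Y$, let $L_e(Y)$ be the tensor obtained by replacing $M_e$ with $YM_e$. If the tail of $e$ is a reticulation, use $M_eY$ instead. In either case $Y$ acts on one index of one kernel, so $L_e$ depends only on the root distribution and the kernels. Let $T_e$ be the image of $L_e$.

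We can pass to a subnetwork by setting some $\delta_h$ to $0$ or $1$ and summing out leaves. This takes $L_e$ to the corresponding map of the subnetwork, up to conjugation of $Y$ when degree-two vertices are suppressed. Ranks in a subnetwork are therefore lower bounds for generic ranks in the network. Passing to a path through $e$ shows that $L_e$ is injective.

**Observation 1.** *Every reticulation $h$ is the reticulation of a subnetwork that is a subdivided three-leaf triangle network.*

*Proof.* Consider the step (R) that creates $h$, with names chosen so that $u$ is not a descendant of $v$. Take a path from $o$ through $v$ to a leaf other than $x$. A path from $o$ to $u$ last meets it strictly above $v$. Add the remainder of this second path and the three edges at $h$. Later steps only subdivide the resulting subnetwork. ∎

**Lemma 5.** *For generic parameters and distinct edges $g,g'$, the space $\{Y:L_g(Y)\in T_{g'}\}$ is*

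- *a conjugate of $\mathfrak d$, if the edges meet at a tree vertex;*
- *equal to $\mathfrak n$, if they meet at a reticulation;*
- *the space of scalar matrices, if they do not meet.*

*Moreover, the spaces $T_g$ of the three edges at a reticulation span a space of dimension at least $2\kappa^2-1$.*

*Proof.* The stated matrices do belong to the space. Scalars act in the same way on every edge. Multiplication by a function of the state at a tree vertex can be performed on any of its edges. On any edge at a reticulation, the matrices $\mathbf 1\xi^T\in\mathfrak n$ replace the kernel by an arbitrary constant row vector of sum zero.

It remains to bound $\dim(T_g\cap T_{g'})$ by $\kappa$ for adjacent edges and by $1$ otherwise. If the edges meet at the centre of a three-leaf tree, then in suitable bases the equation is $YE_{kk}=E_{kk}Z$ for all $k$. This gives the bound $\kappa$.

*The three-leaf triangle.* Let its tree vertices be $u,v$ and its reticulation be $h$. After invertible changes of basis at the leaves, the tensor is $\pi_{ij}K_{ij}$. Here $\pi$ is a generic matrix and $K_{ij}=A_i+B_j$ is a row vector of sum one. The spaces $T_g$ are as follows.

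- The leaf edges apply an arbitrary matrix to one of the three indices.
- The edge $uv$ replaces $\pi$ by an arbitrary matrix.
- The edges $uh$ and $vh$ replace $K_{ij}$ by $\alpha_i+y_iK_{ij}$ and $\beta_j+z_jK_{ij}$, respectively. Here $\alpha_i,\beta_j$ are rows of sum zero and $y_i,z_j$ are scalars.

A relation among the three edges at $h$ has the form
$$\alpha_i+\beta_j+(y_i+z_j)K_{ij}+K_{ij}R=0.$$
Taking differences in both indices gives $(y_i-y_{i'})(B_j-B_{j'})+(z_j-z_{j'})(A_i-A_{i'})=0$. So $y$ and $z$ are constant. Putting $R'=R+(y+z)I$, we obtain $R'\mathbf 1=0$ and
$$\alpha_i+A_iR'=-\beta_j-B_jR'=\gamma$$
for a constant row $\gamma$ of sum zero.

These relations form a space of dimension $2+(\kappa^2-\kappa)+(\kappa-1)=\kappa^2+1$, so the three spaces span dimension $2\kappa^2-1$. If $R=0$, then $y+z=0$. If $\beta=0$ and $z=0$, then $R'=\mathbf 1\xi^T$ and $\gamma$ is determined. In both cases $\kappa$ dimensions remain. By Observation 1, these bounds hold at every reticulation of every peelable network.

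Pairs meeting at $u$ or $v$ are covered by a three-leaf subtree. Up to symmetry, there are four non-adjacent pairs.

(a) *The leaf edges at $u$ and $v$.* The matrix acting on $i$ commutes with all matrices $\operatorname{diag}(As)+\pi\operatorname{diag}(Bs)\pi^{-1}$. For suitable $A,B$, these include a diagonal matrix with distinct entries and a matrix with no zero entry. Only scalars commute with both.

(b) *The leaf edges at $u$ and $h$.* The matrix acting on $i$ commutes with all matrices $\operatorname{diag}(\pi_{\cdot j})(I+\mathbf 1\xi_j^T)\operatorname{diag}(\pi_{\cdot0})^{-1}$, where $\xi_j^T=(B_j-B_0)K_{\cdot0}^{-1}$. Choose $\xi_1=0$ and $\xi_2$ general, and conclude as in (a).

(c) *The edge $uv$ and the leaf edge at $h$.* Every $K_{ij}$ is a left eigenvector of $R$. The $K_{i0}$ form a basis in which $K_{01}$ has no zero coordinate. So $R$ is scalar.

(d) *The edge $uh$ and the leaf edge at $v$.* The equation is
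$$\sum_{l}Z_{jl}\pi_{il}K_{il}=\pi_{ij}(\alpha_i+y_iK_{ij}).$$
Expand it in the basis $(K_{il})_l$. For each $l$, the vector $(Z_{jl})_{j\ne l}$ is a multiple of $(\pi_{ij})_{j\ne l}$ for every $i$, and hence is zero. Then $\alpha_i=0$ and $Z_{jj}=y_i$, so $Z$ is scalar.

We now use induction on the number of leaves, treating a final step (T) before a final step (R). Let $N'$ be the network before that step.

*Step (T).* If both edges meet $u$, pass to a three-leaf tree centred at $u$. If neither does, sum out $x$.

Suppose that only $g$ meets $u$, and that $L_g(Y)=L_{g'}(Z)$. Summing out $x$ takes $T_g$ into the space $T_e$ of $N'$. The induction hypothesis gives the required bound, unless $g'$ meets $e$ at a vertex $w$ and $g$ is not the edge $uw$. In that case $Z$ belongs to the algebra at $w$, so it can be moved onto $uw$. The resulting matrix belongs to the algebras at both $w$ and $u$. These have only scalars in common, since the transition matrix on $uw$ is generic.

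*Step (R).* We have already treated two edges at $h$. If $e=f$ and both edges are among the six incident with the new triangle, pass to a three-leaf triangle network.

For every other pair we use $N_u$ or $N_v$, the networks obtained by keeping only $uh$ or only $vh$. Both arise from $N'$ by (T). The following choices keep $g,g'$ distinct and create no new adjacency between them.

Suppose $e\ne f$.

- If $g=uh$, use $N_u$; if $g=vh$, use $N_v$.
- If $g=hx$, use $N_v$ when $g'$ is part of $e$, and $N_u$ otherwise.
- If neither edge meets $h$, use $N_u$ when neither is part of $f$, and $N_v$ when neither is part of $e$.
- If $g$ is part of $e$ and $g'$ is part of $f$, use $N_v$ when $g$ contains a common vertex of $e$ and $f$, and $N_u$ otherwise.

Suppose $e=f$ and $g'$ is not among the six edges. Then $g'$ meets at most one end of $e$, so by symmetry it misses the end beyond $v$. Use $N_v$ if $g=vh$, and $N_u$ otherwise. ∎

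### 4.2 Recovering the last leaf

Let $N$ be obtained from $N'$ by adding $x$. For a tensor $p$ on the leaves of $N$ and $s\in\mathbb C^\kappa$, define the *slice* $p_s=\sum_k s_k\,p(\,\cdot\,,X_x=k)$.

Let $G_u$ be the transition matrix from the tail of $e$ to $u$. If that tail is a reticulation, let $G_u$ instead be the inverse of the matrix from $u$ to the head of $e$. Define $G_v$ in the same way. Weighting by a function $a$ of $X_u$ gives $L_e(G_u\operatorname{diag}(a)G_u^{-1})$, where $L_e$ refers to $N'$. If $K_x(i,j;k)=A_{ik}+B_{jk}$, we obtain
$$p_s=L_e(C_s)+L_f(D_s),\qquad C_s=G_u\operatorname{diag}(As)G_u^{-1},\quad D_s=G_v\operatorname{diag}(Bs)G_v^{-1}.\tag{4}$$
For a step (T), we put $f=e$ and $D=0$.

Generic parameters on $N$ induce generic parameters on $N'$. Given these, $G_u$, $G_v$ and $K_x$ vary freely. Thus, modulo scalars, $C$ is general in $\mathcal C$ relative to the parameters of $N'$, and in a step (R) the pair $(C,D)$ is general in $\mathcal C\times\mathcal C$.

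**Proposition 2.** *Suppose that two parameter choices on a peelable network have the same site-pattern distribution, and that one is generic. Then their ancestral distributions agree up to permutations of the states at tree vertices.*

*Proof.* We use induction on $n$, the case $n=2$ being trivial. Mark the second choice with primes. After permuting states, the two choices induce the same ancestral distribution on $N'$, and hence the same maps $L_g$.

Each induced kernel has rank $\kappa-1$ in each predecessor, modulo constants. So the edge matrices on $N'$, and their factors in $N$, are invertible for both choices. Thus (4) applies to both, and
$$L_e(C_s)+L_f(D_s)=L_e(C'_s)+L_f(D'_s).$$

In a step (T), injectivity gives $C'=C$. In a step (R) with $e\ne f$, Lemmas 5 and 2 give $C'\equiv C$ and $D'\equiv D$. If $e=f$, Lemma 3 gives the same conclusion up to interchanging $C$ and $D$.

The matrices $C_s$ and $I$ span $G_u\mathfrak dG_u^{-1}$. Together with $G_u\mathbf 1=\mathbf 1$, this determines $G_u$ up to a permutation of its columns. The same holds for $D$ and $G_v$. An interchange would therefore make $M'_{uv}$ equal to $M_{uv}^{-1}$ up to permutations. This is impossible, since $|\det M_{uv}|<1$ and $M'_{uv}$ is stochastic.

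After permuting states at the new tree vertices, their matrices $G$ agree. The scalar families $C'-C$ and $D'-D$ sum to zero, so $K'_x=K_x$. These data and the kernels of $N'$ determine all kernels of $N$. ∎

In particular, the map from the root distribution and kernels to $p$ has injective differential at generic parameters, and
$$\dim\mathcal V_N=d(n,r(N)).\tag{5}$$

**Lemma 6.** *For generic parameters, $T_g\subseteq T_e+T_f$ implies $g\in\{e,f\}$.*

*Proof.* Suppose $g\notin\{e,f\}$. If $e,f,g$ are the three edges at a reticulation, Lemma 5 gives
$$\dim(T_e+T_f)=2\kappa^2-\kappa<\dim(T_e+T_f+T_g).$$

Otherwise, let $T_e^0=\{L_e(Y):Y\mathbf 1=0\}$, which has codimension $\kappa$ in $T_e$. It is the image, under the injective differential, of a space of variations of one kernel. Distinct edges vary the same kernel only if they meet at a reticulation, and then their spaces meet in dimension $\kappa-1$. Hence $T_g^0$ adds at least $(\kappa-1)^2$ dimensions to $T_e^0+T_f^0$. The space $T_e+T_f$ adds at most $2\kappa$, which is smaller because $\kappa\ge4$. ∎

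## 5 Combinatorial properties of competing networks

Deleting leaves from a competing network can hide some of its reticulations from the data. We need to keep track of them, because later leaves might attach among them.

**Definition 2.** Let $\vec N$ be a rooted network in which the root and every tree vertex have two distinct successors. Identify $U=U(\vec N)$ with a set consisting of all leaves and some tree vertices of a loose network $H$, respecting labels. Call the other vertices of $H$ *hidden*. A vertex or edge *leads to* $w\in U$ if it begins a directed path to $w$ whose interior is hidden. We say that $H$ *expands* $\vec N$ if:

1. each edge leaving a tree vertex $y\in U$ leads to exactly one vertex, and the two vertices so obtained are the successors of $y$ in $\vec N$;
2. the root of $H$ leads to exactly the two successors of the root of $\vec N$.

We say that $H$ expands a semi-directed network if it expands one of its rootings.

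A *feeding path* is a directed path with hidden interior from a vertex of $U$, or from the root, to a vertex of $U$.

**Lemma 7.** *If $H$ expands $\vec N$, then the two networks produce the same distributions on $U$. If, in addition, $\vec N$ is a rooting of a peelable network and $H$ is a rooted network with $r(H)\le r(\vec N)$, then $H=\vec N$.*

*Proof.* A hidden vertex with an ancestor in $U$ leads to only one $w\in U$. The choices and substitutions at such vertices are therefore independent for different $w$. Tracing $X_w$ back shows that it is a mutated copy of the state at a randomly chosen predecessor. The hidden vertices with no ancestor in $U$ only supply a pair of states, with some joint distribution, to the two successors of the root. A single root can supply any such pair. Thus $\vec N$ produces every distribution that $H$ does.

Conversely, choose one feeding path for each predecessor and successor. Merge paths with the same endpoint when they first meet, and let the two paths from the root coincide up to their last common vertex. This gives a subnetwork $H^\circ$ that subdivides $\vec N$, apart from an initial path and the order in which consecutive reticulations merge. That order only changes how a convex combination is bracketed. So $H$ produces every distribution that $\vec N$ does.

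Under the additional hypotheses, $\vec N$ has no consecutive reticulations, and every reticulation of $H$ has both incoming edges in $H^\circ$. Then $H^\circ$ contains every edge above a leaf, so $H=H^\circ=\vec N$. ∎

Let $N'$ be peelable, and let $x$ be a new leaf. We consider three ways to add it.

- The network $N'(g_1,\dots,g_m)$ is obtained by subdividing the edges $g_1,\dots,g_m$, which need not be distinct, and making $x$ a successor of all $m$ new vertices through $m-1$ reticulations. It is peelable if $m\le2$.
- A *side triangle on $g$* replaces the edge $g$ by a triangle whose corners are joined to the two ends of $g$ and to $x$. The corner joined to $x$ is not the reticulation.
- A *bypass* is built at a reticulation $h$ with parents $y,y'$ and child $w$. Subdivide $yh$ by $t$, and replace $hw$ by a path $h,z,h',w$. Make $h'$ a reticulation with parents $z$ and $t$, and join $x$ to $z$.

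**Lemma 8.** *Suppose that $H-x$ expands a peelable network $N'$. Then either $H$ expands some $N'(g_1,\dots,g_m)$, or a subnetwork of $H$ expands a side triangle or a bypass. In each case the identification of $U(N')$ is unchanged.*

*Proof.* A *contact* is a vertex of $H-x$ with a child outside $H-x$. Contacts are hidden. In $H-x$ they have out-degree one and in-degree at most one. All feeding paths below are taken in $H-x$.

We build subnetworks from a few paths near one contact $z$. Each is completed by a path from $z$ to $x$ and one feeding path for every remaining predecessor and successor. An added path stops when it first meets the chosen paths with the same endpoint. An added path from the root begins at its last vertex on the chosen paths to the root's other successor. Assume that no side triangle or bypass arises.

*Case 1: $z$ has an ancestor in $U(N')$.* Then $z$ leads to a single vertex $w$. We claim that, for each predecessor $y$ of $w$, either all or none of the feeding paths from $y$ to $w$ contain $z$. Suppose instead that $\gamma$ contains $z$ and $\beta$ does not.

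If no other predecessor has a feeding path through $z$, take $\gamma$ and a segment of $\beta$ that leaves $\gamma$ above $z$ and next meets it below $z$. A path from another predecessor cannot join these above $z$. We obtain a side triangle.

Otherwise, take a feeding path $\alpha$ through $z$ from the other predecessor $y'$. Suppose that $\beta$ first meets $\alpha$ above $z$. Keep $\alpha$, the part of $\beta$ before that meeting, and a segment of $\beta$ that leaves $\alpha$ above $z$ and next meets it below $z$. This gives a side triangle on the edge entering $w$.

So $\beta$ first meets $\alpha$ below $z$. Keep $\alpha$ and the part of $\beta$ before that meeting. The path $\gamma$ first meets $\alpha$ above $z$. Add the segment of $\gamma$ that ends there and begins at its last preceding vertex on $\beta$. This gives a bypass, with the root on one of the three edges at $t$ if $y$ is the root. The claim follows.

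*Case 2: $z$ has no ancestor in $U(N')$.* Let $w_1,w_2$ be the successors of the root. Choose a tree $\tau$ containing $z$ that consists of feeding paths from the root to $w_1$ and $w_2$. Let $\ell\ne z$ be the vertex where they separate, and let $z^*$ be the lower of $z$ and $\ell$. Every edge of $H-x$ at $z^*$ lies in $\tau$.

Suppose that a feeding path from the root has a segment joining two components of $\tau-z^*$ and otherwise avoiding $\tau$. Add this segment and a path from $z$ to $x$. There is then one cycle, which the paths to $w_1,w_2,x$ leave at three different vertices. The segment ends below $\ell$ and not above $z$, so the reticulation is the corner belonging to $w_1$ or $w_2$. This gives a side triangle.

Hence no such segment exists. If $z^*=z$, then $z$ lies on all feeding paths from the root to one $w_i$, and on none to the other. If $z^*=\ell$, then all feeding paths from the root pass through $\ell$ and leave it by the edge determined by their endpoint. This second description determines $\ell$ independently of $z$.

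Now add to $U(N')$ the leaf $x$, the contacts of Case 1 and the vertices $z^*$ of Case 2. All feeding paths with given ends contain the same added vertices, in the same order. Thus each added tree vertex subdivides a definite edge of $N'$.

Each added contact has one further edge, which leads only to $x$. If $\ell$ was added, the root now leads exactly to $\ell$ and $x$. Otherwise it still leads to exactly two vertices. Therefore $H$ expands some $N'(g_1,\dots,g_m)$. ∎

## 6 Identifiability among all networks

Let $N$ be obtained from $N'$ by adding $x$ at $e$ and $f$, with $f=e$ for a step (T). Suppose that $H-x$ expands $N'$. Define $\mathcal W_H$ to be the Zariski closure of the pairs $(\eta,p)$ produced by $H$, where $\eta$ is the distribution on $U(N')$ and $p$ is the site-pattern distribution.

This variety is irreducible and defined over $\mathbb Q$. It can only shrink on passing to the subnetworks in Lemma 8, and by Lemma 7 it is unchanged by expansion. If $H$ is $N'(g_1)$ or $N'(g_1,g_2)$, then $\dim\mathcal W_H=d(n,r(H))$ by (5).

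**Lemma 9.** *Let $H$ be a side triangle, a bypass, or a network $N'(g_1,\dots,g_m)$. If $\mathcal W_H\subseteq\mathcal W_N$, then $H$ is of the last kind with $m\le2$. If $\mathcal W_H=\mathcal W_N$, then $H=N$.*

*Proof.* Let $\eta$ be generic. The fibre of $\mathcal W_N$ over $\eta$ is the closure of the tensors (4). Every $p$ in this fibre has two properties:

(A) all its slices lie in $T_e+T_f$;

(B) if $p_s=L_g(F_s)$ with $g\in\{e,f\}$, then $\omega(F)=0$.

For $e=f$, property (B) follows from Lemma 4 and the injectivity of $L_e$. For $g=e\ne f$, let $\mathfrak a=\{Y:L_e(Y)\in T_f\}$, which is commutative by Lemma 5. Apply the linear map $L_e(Y)+L_f(Z)\mapsto Y\bmod\mathfrak a$. It shows that $F$ is a limit of sums of a commuting family and an $\mathfrak a$-valued family. So again $\omega(F)=0$.

*Ordinary attachments.* If $\mathcal W_{N'(g)}\subseteq\mathcal W_N$, then (A) gives $T_g\subseteq T_e+T_f$. Hence $g\in\{e,f\}$ by Lemma 6.

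If $\mathcal W_{N'(g_1,g_2)}\subseteq\mathcal W_N$, dimensions force $N$ to arise by (R) and the two varieties to be equal. Applying the preceding statement in both directions gives $\{g_1,g_2\}=\{e,f\}$. Together with dimensions, this proves the assertion about equality for $m\le2$.

If $m\ge3$, the same conclusion applies to every pair of attachments, so all of them lie on $e=f$. Keeping three gives $p_s=L_e(F_s)$ with $F$ a general sum of three members of $\mathcal C$. This contradicts (B) and Lemma 4.

*A side triangle on $g$.* Deleting one reticulation edge gives $N'(g)$, so $g\in\{e,f\}$. For generic parameters on the side triangle, $p_s=L_g(F_s)$. Up to conjugation and an invertible change of $s$, the family $F$ is a general side family. It is transposed if the triangle points against the direction of $g$. In either case $\omega(F)\ne0$, which contradicts (B).

*A bypass.* Write the kernel at $w$ in $N'$ as rows $K_{ij}=A_i+B_j$, where $i$ is the state at $y$. Choose rows $\alpha_i$ of sum zero and an invertible $G$ with $G\mathbf 1=\mathbf 1$. Put identity matrices on $yt$ and $zx$. Give $z$ the kernel $(K_{ij}-\alpha_i)G$. Give $w$ the kernel $\alpha_i+(G^{-1})_{l\cdot}$, where $l$ is the state at $z$.

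These complex parameters leave $\eta$ unchanged. The slice $p_s$ is obtained by replacing $K_{ij}$ in $N'$ with
$$(K_{ij}-\alpha_i)Y+\big((K_{ij}-\alpha_i)Y\mathbf 1\big)\alpha_i,\qquad Y=G\operatorname{diag}(s)G^{-1}.$$
The span of these arrays contains their parts linear in $\alpha$, namely $(K_{ij}Y\mathbf 1)\alpha_i-\alpha_iY$, for every matrix $Y$. Taking differences in $j$ gives $\big((B_j-B_0)Y\mathbf 1\big)\alpha_i$. These differences span a space of dimension $\kappa(\kappa-1)^2$.

Replacing $K_w$ by an arbitrary array defines an injective linear map to tensors on the leaves. This is clear in a three-leaf triangle, and follows in general from Observation 1. So the slices span dimension at least $\kappa(\kappa-1)^2>2\kappa^2$, which contradicts (A). ∎

**Lemma 10.** *If generic parameters on a peelable network $N$ and on a loose network $H$ give the same site-pattern distribution, then $H$ expands $N$.*

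*Proof.* Every loose network with two leaves expands a single edge. For $n>2$, let $x$ be the last leaf added to $N$, and let $N'$ be the preceding network. The induced parameters on $N'$ and $H-x$ are generic. By induction, $H-x$ expands $N'$.

By Lemma 7 and Proposition 2, we may permute states in $N$ so that both networks give the same distribution $\eta$ on $U(N')$. The parameters remain generic. The polynomials over $\mathbb Q$ vanishing at $(\eta,p)$ therefore define both $\mathcal W_H$ and $\mathcal W_N$, so these varieties are equal.

By Lemma 9, no subnetwork of $H$ expands a side triangle or a bypass. By Lemma 8, $H$ expands some $N'(g_1,\dots,g_m)$. Lemma 9 shows that this network is $N$. ∎

*Proof of Theorem 2.* Let $p$ come from generic parameters on any rooting of $N$. By (5), $\mathbb Q(p)$ has transcendence degree $d(n,r)$. By Lemma 1, $p$ also comes from generic parameters with the root at $o$. Part 2 now follows from Proposition 2.

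Suppose that $p\in\mathcal M_H$ and $r(H)\le r$. Then
$$d(n,r)\le\dim\mathcal V_H\le d(n,r(H))\le d(n,r).$$
By Lemma 1, $p$ comes from generic parameters on $H$. Lemma 10 shows that $H$ expands a rooting of $N$, and Lemma 7 shows that $H$ is that rooting. ∎

**Corollary 1.** *Let $m$ independent sites be generated from generic parameters on a peelable network $N$. Among all rooted binary networks $H$, maximize the log-likelihood minus $\lambda_m r(H)$, where $\lambda_m\to\infty$ and $\lambda_m/m\to0$. With probability tending to one, every maximizer is a rooting of $N$. The estimated ancestral distribution converges in probability to the true one, up to permutations of hidden states.*

*Proof.* Only finitely many networks have at most $r(N)$ reticulations. Those that are not rootings of $N$ have compact models that omit $p$, so they lose an amount of log-likelihood linear in $m$.

A network with more reticulations pays an extra penalty of at least $\lambda_m$. Its gain is at most the log-likelihood ratio of the empirical distribution to $p$, which is bounded in probability. This proves the first statement. The second follows from compactness of the parameter space and part 2 of Theorem 2. ∎

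## 7 Discussion

Theorem 2 is a generic analogue of Chang's theorem for networks of unbounded level. The true network need not be tree-child, and the competing networks are restricted only in their number of reticulations. Among generic parameters on peelable networks, even that number is determined: given two such networks with the same distribution, apply the theorem to the one with more reticulations.

The contrast with symmetric models is clearest for triangles. Under the general Markov model, $\omega$ vanishes when the slices are taken at the hybrid leaf, and generically not at either of the other leaves. Under JC, the hybrid leaf cannot always be recognized. There is no conflict, since JC parameters form a set of measure zero here. For the same reason, our theorem does not replace the results for JC, K2P and K3P.

Four states are necessary. The three-leaf triangle has $d(3,1)=5\kappa(\kappa-1)$ free parameters, which exceeds $\kappa^3-1$ for $\kappa=2,3$. Part 2 of Theorem 2 therefore fails for these alphabets.

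The condition on blobs in Proposition 1 also cannot simply be dropped. Let an outgroup lead to a vertex with children $a_1,a_2$. Make each $a_i$ the top of a triangle with tree vertex $z_i$ and hybrid leaf $x_i$. Add a hybrid leaf $x$ with predecessors $z_1,z_2$. This network is galled, and for DNA its ancestral distributions have dimension $126$, well below the dimension $255$ of the simplex of site patterns. However, deleting $x$ gives a distribution in the three-leaf tree model, which has dimension $39$. The three remaining slices lie in a sum of two adjacent spaces $T_e$, of dimension $28$. The model thus has dimension at most $39+3\cdot28=123$, and its parameters are not identifiable.

It remains open to characterize the identifiable networks that are not peelable, even among galled networks. Another natural problem is to allow reticulations with more than two parents, which would require an analogue of Lemma 3 for sums of several commuting families.
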